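# Distance from the limit of iterative positive thresholding to the minimum-norm solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterative positive thresholding algorithm (IPTA) converges to a solution of the nonnegative $\ell_1$ regularization problem, which may have many solutions. We start the IPTA at zero and compare its limit $\bar u$ with the minimum-norm solution $u^\dagger$. Fejér monotonicity gives $\|\bar u-u^\dagger\|\le\|u^\dagger\|$ and hence $\|\bar u\|\le2\|u^\dagger\|$. For $N$ unknowns, a data operator $K$ and stepsizes at most $1/\|K\|^2$, we prove that the worst value of $\|\bar u-u^\dagger\|/\|u^\dagger\|$ is $1-2^{-\Theta(N)}$, whatever the positive weights. For equal weights, the worst value of $\|\bar u\|/\|u^\dagger\|$ is $2-1/N+O(N^{-2}\log N)$. In infinite dimension, the constants $1$ and $2$ cannot be improved. The proofs combine a strengthened Fejér inequality, which counts the supports visited by the iterates, with a construction that steers the IPTA along a semicircle to accuracy $\eta$ using $O(\log(1/\eta))$ extra unknowns. As a byproduct, we obtain problems on which the IPTA visits exponentially many supports for every admissible choice of stepsizes.

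**KEYWORDS**

Nonnegative sparse optimization; Iterative positive thresholding algorithm; Minimum-norm solution; Implicit bias; Fejér monotonicity

## 1. Introduction

When a regularized inverse problem has several solutions, the reconstruction is decided by the algorithm as well as by the model. For unconstrained least squares the outcome is classical: the Landweber iteration started at zero converges to the solution of minimum norm [9]. We study how much of this property survives thresholding.

Let $N\in\mathbb N\cup\{+\infty\}$. We write $\ell^2_N:=\mathbb R^N$ and $\mathcal I_N:=\{1,\dots,N\}$ if $N$ is finite, and $\ell^2_N:=\ell^2$ and $\mathcal I_N:=\mathbb N$ otherwise. Let $\ell_N^+$ be the cone of nonnegative elements of $\ell_N^2$. The nonnegative $\ell_1$ regularization problem is

$$\min_{u\in\ell_N^+}\ f(u):=\frac12\|Ku-h\|^2+\sum_{k=1}^N\omega_ku_k,\tag{1}$$

where $K$ is a nonzero bounded linear operator into a Hilbert space $\mathcal H$, $h\in\mathcal H$, and $\omega_k\ge\underline\omega>0$ for all $k$. Its solution set is denoted by $S$, and the element of $S$ of least norm by $u^\dagger$. Zhang, Hu, Yu and Wang [17] solve (1) by the iterative positive thresholding algorithm (IPTA),

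$$u^{n+1}:=\big(u^n-s_nK^*(Ku^n-h)-s_n\omega\big)_+,\tag{2}$$

where $u^0\in\ell_N^+$, $f(u^0)<\infty$, and the stepsizes are *admissible*, that is,

$$0<\underline s\le s_n\le\bar s<2/\|K\|^2.\tag{3}$$

The convergence of such methods is well understood. For the iterative soft thresholding algorithm (ISTA), strong convergence was proved in [8]. Linear convergence was proved in [6] under injectivity or strict sparsity assumptions, and in [10] without them. For the IPTA, it was shown in [17] that the iterates converge strongly to some $\bar u\in S$, and linearly if a positive orthogonal sparsity pattern holds at $\bar u$.

These results do not locate $\bar u$ in $S$. The location matters in [17, Example 3.5], where $S$ is a segment and the sparsity pattern is verified only at its interior points. From $u^0=0$, the initial point used in the experiments of [17], symmetry leads the iterates of that example to the midpoint, which is $u^\dagger$. This suggests the following question.

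> *How far from $u^\dagger$ can the IPTA land when it starts at zero?*

Selection by fixed point iterations is discussed in [14], and the implicit bias of reparametrized gradient descent for nonnegative least squares in [7]. For (2) with general data, the best estimate we know of is the one shared by all convergent Fejér monotone sequences (see [3]):

$$\|\bar u-u^\dagger\|\le\|u^\dagger\|,\qquad\text{and hence}\qquad\|\bar u\|\le2\|u^\dagger\|.\tag{4}$$

We determine how much (4) can be improved. For given weights, set

$$\delta(\omega):=\sup\frac{\|\bar u-u^\dagger\|}{\|u^\dagger\|},\qquad\rho(\omega):=\sup\frac{\|\bar u\|}{\|u^\dagger\|}.\tag{5}$$

The suprema run over all data $(\mathcal H,K,h)$ with $0\notin S$ and all runs of (2)–(3) with $u^0=0$ and $\bar s\le1/\|K\|^2$. For $2\le N<\infty$ and arbitrary weights we prove that

$$\frac{1}{3000N^22^N}\le1-\delta(\omega)\le11\cdot2^{-N/18}.$$

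For equal weights we prove that

$$\rho(\omega)=2-\frac1N+O\Big(\frac{\log N}{N^2}\Big).$$

The second formula also holds for the ISTA on the Lasso. The worst cases come from an approximate converse to Fejér's inequality (Theorem 3.4). Given enough spare coordinates, this inequality and the equality of the penalties are, up to an exponentially small error, the only relations between a solution and the limit.

Several ideas are borrowed. Leading an orbit along a circular arc with little loss of radius is the mechanism of the counterexamples to strong convergence of Baillon [2] and Hundal [12]; see [4] for a recent variant. A direct implementation in (1) spends one unknown on each small turn. Our main new tool produces $2^m$ turns from $O(m)$ unknowns. It reuses one polyhedral description on several ranges, in the spirit of Ben-Tal and Nemirovski [5]. The strengthened Fejér inequality uses a Łojasiewicz-type summation as in [1]. It is related to the work of Kirchheim, Kopecká and Müller [13] on projections onto finitely many lines, whose estimates likewise do not depend on angles. Exponentially many supports were previously known to occur along regularization paths [11,15].

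Section 2 collects the basic inequalities. Section 3 proves the upper bounds and constructs problems with an approximately prescribed limit. Section 4 derives the estimates for $\delta$ and $\rho$.

## 2. Notation and preliminary results

For $F\subseteq\mathcal I_N$, let $E_F$ be the subspace of vectors supported in $F$. The projection onto a closed convex set $C$ and the distance from it are denoted by $P_C$ and $\mathrm d_C$. We write $\langle\omega,u\rangle:=\sum_k\omega_ku_k$ also when $N=\infty$.

In the following lemma, (a) is [17, Theorem 3.2]. Assertion (b) holds because the map in (2) is nonexpansive and fixes $S$. Assertion (c) holds because strict convexity makes $Ku$ constant on $S$ (cf. [16]).

**Lemma 2.1.** *Let $\{u^n\}$ be generated by* (2)–(3). *Then:*

(a) *$\{u^n\}$ converges strongly to some $\bar u\in S$;*

(b) *$\|u^{n+1}-z\|\le\|u^n-z\|$ for each $z\in S$;*

(c) *$\langle\omega,\cdot\rangle$ is constant on $S$.*

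When $N<\infty$, we regard $f$ as a quadratic function on all of $\mathbb R^N$, and put

$$d_n:=\|u^{n+1}-u^n\|,\qquad r_n:=f(u^n)-f(\bar u),\qquad\gamma:=\min\{1,\,2-\bar s\|K\|^2\}.$$

The next estimates are standard. We include the proof to fix the constants.

**Lemma 2.2.** *Let $N<\infty$, $z\in\ell_N^+$ and $\Delta_n:=\|u^n-z\|^2-\|u^{n+1}-z\|^2$. Then:*

(a) *$2s_n\big(f(u^{n+1})-f(z)\big)\le\Delta_n+(s_n\|K\|^2-1)d_n^2$;*

(b) *$\gamma d_n^2\le2s_n(r_n-r_{n+1})$;*

(c) *if $z\in S$, then $\gamma d_n^2\le2\Delta_n$ and $\gamma s_nr_{n+1}\le2\Delta_n$;*

(d) *if $F=\operatorname{supp}(u^{n+1})$, then $\|P_{E_F}\nabla f(u^{n+1})\|\le d_n/s_n$.*

***Proof.*** Since $u^{n+1}$ is the projection of $u^n-s_n\nabla f(u^n)$ onto $\ell_N^+$,

$$d_n^2-\Delta_n\le2s_n\langle\nabla f(u^n),z-u^{n+1}\rangle.\tag{6}$$

By convexity and the descent lemma, the inner product is at most $f(z)-f(u^{n+1})+\frac12\|K\|^2d_n^2$. This gives (a), and the choice $z=u^n$ gives (b).

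If $z\in S$, then $\langle\nabla f(z),z-u^{n+1}\rangle\le0$. The inner product in (6) is therefore at most

$$\langle K(u^n-z),K(z-u^{n+1})\rangle\le\tfrac14\|K\|^2d_n^2,$$

which gives the first part of (c). By (a), $2s_nr_{n+1}\le\Delta_n+d_n^2\le4\Delta_n/\gamma$, which is the second part.

No coordinate in $F$ is truncated in (2), so

$$s_nP_{E_F}\nabla f(u^{n+1})=P_{E_F}(I-s_nK^*K)(u^n-u^{n+1}).$$

Since $\|I-s_nK^*K\|\le1$, (d) follows. □

## 3. Limit of the iterative positive thresholding algorithm

If $u^0=0$, Lemma 2.1 shows that

$$\langle\omega,\bar u\rangle=\langle\omega,z\rangle\quad\text{and}\quad\|\bar u-z\|\le\|z\|\qquad\text{for each }z\in S.\tag{7}$$

We first improve (4) in finite dimension, and then show that (7) is nearly all that can be said.

### 3.1. *Upper bounds for the limit of IPTA*

The first improvement comes from the weights. For $N<\infty$, set

$$q(\omega):=\frac{\min_k\omega_k^2}{\|\omega\|^2}\le\frac1N.$$

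**Proposition 3.1.** *Let $2\le N<\infty$ and $u^0=0$. For all admissible stepsizes,*

$$\|\bar u\|\le2\sqrt{1-q(\omega)}\,\|u^\dagger\|.$$

***Proof.*** We may assume that $\bar u\ne0$. Put $x:=\bar u/\|\bar u\|$, $z:=u^\dagger/\|\bar u\|$, $w:=\omega/\|\omega\|$ and $c:=\langle w,x\rangle$. Since $x\ge0$ and $\|x\|_1\ge1$, we have $c\ge\sqrt{q(\omega)}$. By (7), $\langle z,w\rangle=c$ and $\langle z,x\rangle\ge\frac12$.

If $c^2\ge\frac12$, then $\|z\|^2\ge\frac12\ge\frac1{4(1-q(\omega))}$, because $q(\omega)\le\frac12$. Otherwise, the vector $v:=(1-2c^2)x+cw$ satisfies $\langle z,v\rangle\ge\frac12$ and $\|v\|^2=1-c^2\le1-q(\omega)$. The Cauchy–Schwarz inequality gives the same lower bound for $\|z\|$. □

The second improvement depends neither on the weights nor on the conditioning of $K$. It says that Fejér's inequality can be nearly tight only if the iterates visit many supports.

**Theorem 3.2.** *Let $N<\infty$, let $\{u^n\}$ be generated by* (2)–(3), *and let $z:=P_S(u^0)$. Let $\nu\le2^N$ be the number of distinct sets among $\operatorname{supp}(u^n)$, $n\ge1$. Then*

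$$\|\bar u-z\|\le\Big(1-\frac{\gamma^3}{3000N^2\nu}\Big)\|u^0-z\|.$$

For the proof, put $D:=\|u^0-z\|$ and assume $D>0$, the other case being trivial. A *step* is an index $n$ with $d_n>0$. By Lemma 2.2(b), $\{r_n\}$ is nonincreasing, and $\sigma_n:=r_n-r_{n+1}$ is positive at each step.

**Lemma 3.3.** *The steps can be divided into at most $2N\nu$ classes with the following property. For each class with more than one element, there exist $\mu\in\mathbb R$ and $A>0$ such that every step $n$ of the class except the first satisfies*

$$\mu\le r_{n+1}<r_n\le\mu+A\qquad\text{and}\qquad d_n\le\frac{8ND}{\gamma}\,\frac{\sigma_n}{\sqrt{A(r_n-\mu)}}.\tag{8}$$

***Proof.*** Fix $F$ and consider the steps with $\operatorname{supp}(u^{n+1})=F$. If $F=\emptyset$, there is at most one, since $f$ decreases strictly at each step.

Otherwise, let $\{e_i\}$ be an orthonormal basis of $E_F$ consisting of eigenvectors of $P_{E_F}K^*KP_{E_F}$, with eigenvalues $\lambda_i\in[0,\|K\|^2]$. Use the coordinates $y_i:=\langle u-z,e_i\rangle$ on $E_F$. Then $f-f(\bar u)$ is a sum of convex quadratics $f_i(y_i)$ with $f_i''=\lambda_i$. By Lemma 2.1(b), the coordinates of $u^{n+1}$ lie in $[-D,D]$.

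Let $y_i^*$ minimize $f_i$ on $[-D,D]$, and put $\mu:=\sum_if_i(y_i^*)$ and $\beta_i:=|f_i'(y_i^*)|$. At $u^{n+1}$, let $\eta_i:=|y_i-y_i^*|\le2D$. Since $f_i'(y_i^*)(y_i-y_i^*)\ge0$, Lemma 2.2(d) gives

$$r_{n+1}-\mu=\sum_i\Big(\beta_i\eta_i+\frac12\lambda_i\eta_i^2\Big),\qquad\beta_i+\lambda_i\eta_i=|f_i'(y_i)|\le\frac{d_n}{s_n}.\tag{9}$$

Classify the step by $F$ and by a largest one of the $2|F|$ terms of this sum. There are at most $2N\nu$ classes. Put $A:=4N\beta_iD$ if the chosen term is $\beta_i\eta_i$, and $A:=4N\lambda_iD^2$ if it is $\frac12\lambda_i\eta_i^2$. In both cases $\mu\le r_{n+1}\le\mu+A$. If $n$ is not the first step of its class, monotonicity gives $r_n\le\mu+A$ as well, and so $A>0$.

It remains to bound $d_n$. Recall from Lemma 2.2(b) that $d_n^2/s_n\le2\sigma_n/\gamma$. In the linear case, (9) yields

$$d_n\le\frac{2\sigma_n}{\gamma\beta_i}=\frac{8ND\sigma_n}{\gamma A},$$

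which implies (8). In the quadratic case, (9) yields $\lambda_i(r_{n+1}-\mu)\le N\lambda_i^2\eta_i^2\le Nd_n^2/s_n^2$. Using also $s_n\lambda_i\le2$, we obtain

$$d_n^2(r_{n+1}-\mu)\le\frac{4N\sigma_n^2}{\gamma^2\lambda_i}\qquad\text{and}\qquad d_n^2\sigma_n\le\frac{4\sigma_n^2}{\gamma\lambda_i}.$$

Their sum gives $d_n^2(r_n-\mu)\le32N^2D^2\sigma_n^2/(\gamma^2A)$, and (8) follows. □

***Proof of Theorem 3.2.*** Call a set $G$ of steps *short* if

$$\Big(\sum_{n\in G}d_n\Big)^2\le\frac4{\gamma^2}\sum_{n\in G}\Delta_n.$$

Singletons are short by Lemma 2.2(c). A set $G$ is also short if, for some $\alpha>0$, we have $\alpha\le r_{n+1}<r_n\le2\alpha$ for all $n\in G$. Indeed, Lemma 2.2(b) and (c) then give

$$\Big(\sum_Gd_n\Big)^2\le\sum_G\frac{d_n^2}{s_n}\cdot\sum_Gs_n\le\frac{2\alpha}\gamma\cdot\frac{2}{\gamma\alpha}\sum_G\Delta_n.$$

Set $\varepsilon:=\gamma/(64N^2\nu)$, and fix a class from Lemma 3.3. Its first step forms a short set. Call any other step of the class *low* if $r_n\le\varepsilon^2A$, and *high* otherwise.

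The intervals $(r_{n+1},r_n)$ of the low steps are disjoint, lie in $(\mu,\infty)$, and have total length at most $\varepsilon^2A$. By (8),

$$\sum_{n\text{ low}}d_n\le\frac{8ND}{\gamma\sqrt A}\int_0^{\varepsilon^2A}\frac{dr}{\sqrt r}=\frac{16ND\varepsilon}{\gamma}.$$

Hence the low steps of all classes have total length at most $D/2$.

For the high steps of the class, $r_n\in[\alpha_0,(1+\varepsilon^{-2})\alpha_0]$, where $\alpha_0:=\max\{\mu,\varepsilon^2A\}$. This range is covered by at most $2+2\log_2(1/\varepsilon)$ disjoint intervals $[\alpha,2\alpha)$. Among the steps with $r_n\in[\alpha,2\alpha)$, at most one has $r_{n+1}<\alpha$, so these steps form at most two short sets.

Consequently, all steps that are not low can be partitioned into $Q$ short sets, where

$$Q\le2N\nu\Big(5+4\log_2\frac1\varepsilon\Big)\le2N\nu\Big(33+8N+4\log_2\frac1\gamma\Big)\le\frac{82N^2\nu}\gamma.$$

Here we used $\nu\le2^N$ and $2\log_2N\le N+1$. Since $\bar u\in S$ and $D=\mathrm d_S(u^0)$, the Cauchy–Schwarz inequality gives

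$$D\le\|\bar u-u^0\|\le\sum_nd_n\le\frac D2+\frac2\gamma\Big(Q\sum_n\Delta_n\Big)^{1/2}.$$

Therefore

$$D^2-\|\bar u-z\|^2=\sum_n\Delta_n\ge\frac{\gamma^2D^2}{16Q}\ge\frac{\gamma^3D^2}{1312N^2\nu}.$$

The conclusion follows from $\sqrt{1-x}\le1-x/2$. □

### 3.2. *Prescribing the limit of IPTA*

The next theorem is an approximate converse to (7). Its error decreases exponentially in the number of spare coordinates.

**Theorem 3.4.** *Let $N\in\mathbb N\cup\{+\infty\}$, the weights $\omega$ and an integer $m\ge0$ be given. Let $a,b\in\ell_N^+$ be distinct and finitely supported, with*

$$\langle\omega,a\rangle=\langle\omega,b\rangle\qquad\text{and}\qquad\|b-a\|\le\|a\|.\tag{10}$$

*Suppose that at least $6m+6$ indices lie outside $\operatorname{supp}(a)\cup\operatorname{supp}(b)$. Then there exist $K$ and $h$ such that $S$ is a segment and, for $u^0=0$ and all admissible stepsizes,*

$$\max\{\mathrm d_S(a),\ \|\bar u-b\|\}\le3\cdot2^{-m/3}\|b\|.$$

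*If moreover $\|b-a\|=\|a\|$ and $\|b\|^2>2\|a\|^2$, then $K$ and $h$ can be chosen so that $u^\dagger=a$.*

We shall make the sublevel sets of $f$ push the iterates along a semicircle with diameter $[0,b]$. The pushing hyperplane must rotate, so its equation contains the product of a coordinate and a varying slope. Such a product is not concave. It can, however, be approximated by a concave function after a monotone change of the slope variable, and the approximation has a very short description.

**Definition 3.5.** A *min-circuit* with inputs $p,t\ge0$ is a list of gates $g_j=\min\{A_j,B_j\}$, $1\le j\le l$, where $A_j$ and $B_j$ are nonnegative linear combinations of $p,t,g_1,\dots,g_{j-1}$. Its output $\Phi(p,t)$ is a nonnegative linear combination of the inputs and gates.

The output is Lipschitz continuous, positively homogeneous, and nondecreasing in each input.

**Lemma 3.6.** *For each $m\ge0$, there is a min-circuit with $3m+1$ gates whose output $\Phi$ has the following properties. The function $\phi:=\Phi(1,\cdot)$ satisfies $\phi(0)=0$ and $\phi(t)=1$ for $t\ge1$. Moreover, for all $t\ge0$,*

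$$\Phi(p,t)\ge p\,\phi(t)\quad(0\le p\le1),\qquad\Phi(p,t)\le p\,\phi(t)+2^{-m}\quad(p\ge0).\tag{11}$$

***Proof.*** We have $\Phi(p,t)=p\,\phi(t/p)$ for $p>0$, and $\phi$ is nondecreasing. This gives the first inequality in (11), and the second one for $p\ge1$. By continuity, it remains to arrange that

$$\Omega(\phi):=\sup_{0<p\le1,\ t\ge0}p\,\big(\phi(t/p)-\phi(t)\big)<2^{-m}.$$

For $m=0$, take $\Phi(p,t):=\min\{p,t\}$, for which $\Omega(\phi)=\frac14$.

Suppose that $\Phi$ has been constructed for $m$. Let $C$ be a Lipschitz constant of $\phi$, so that $\Phi(p,t)\le Ct$. For $R\ge2$, define

$$g_1:=\min\Big\{p+\frac tR,\ Rp\Big\},\qquad g_2:=\min\Big\{t,\ p+\frac t{R^2}\Big\},$$

$$\Psi:=\Phi(g_1,g_2),\qquad\tilde\Phi(p,t):=\frac12\min\{\Psi,p\}+\frac{\Psi}{2R}.$$

This uses the old circuit once and adds three gates. We claim that $\tilde\phi:=\tilde\Phi(1,\cdot)$ satisfies

$$\tilde\phi(t)=\frac12\phi(t)+\frac12\phi(t/R^3)+O(1/R)\quad\text{uniformly in }t\ge0.\tag{12}$$

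Let $p=1$. If $t\le1$, then $g_1=1+t/R$ and $g_2=t$, so $\phi(t)\le\Psi\le(1+1/R)\phi(t)$. If $t\ge1$, then $g_1,g_2\ge1$, so $\Psi\ge1=\phi(t)$. In both cases $\min\{\Psi,1\}=\phi(t)+O(1/R)$.

If $t\le R^2$, then $\Psi\le Cg_2\le2C$ and $\phi(t/R^3)\le C/R$. If $t\ge R^2$, then $g_1=R$ and $g_2=1+t/R^2$, so $\Psi/R=\phi(1/R+t/R^3)$. In both cases $\Psi/R=\phi(t/R^3)+O(1/R)$. This proves (12). The same formulas show that $\tilde\phi(0)=0$ and that $\tilde\phi(t)=1$ for $t\ge R^3$.

Now let $0<p\le1$. If $t\ge1$, then $\phi(t/p)-\phi(t)=0$. If $t<1$, then $p\,\phi(t/(pR^3))\le C/R^3$. Thus, for each $t$, one of the two main terms in (12) contributes only $O(1/R)$ to the expression defining $\Omega$. It follows that

$$\Omega(\tilde\phi)\le\tfrac12\Omega(\phi)+O(1/R)<2^{-m-1}$$

for large $R$. Since $\Omega$ is unchanged by rescaling $t$, the function $\tilde\Phi(p,R^3t)$ completes the induction. □

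The next lemma expresses a circuit by linear equations in nonnegative unknowns.

**Lemma 3.7.** *Let $\Phi$ be the output of a min-circuit with $l$ gates. There exist a linear form $\Gamma$ and a linear map $\mathcal E$ on $\mathbb R^2\times\mathbb R^{2l}$, and a constant $C$, such that for all $p,t\ge0$:*

(a) *$\Gamma(p,t,y)\le\Phi(p,t)+C\|\mathcal E(p,t,y)\|$ for every $y\ge0$;*

(b) *some $y\ge0$ satisfies $\mathcal E(p,t,y)=0$ and $\Gamma(p,t,y)=\Phi(p,t)$.*

***Proof.*** We replace the gates in order by linear forms. The earlier replacements turn $A_j,B_j$ into linear forms $\tilde A_j,\tilde B_j$. Replace $g_j$ by $\tilde g_j:=\tilde A_j-y_{2j-1}$, and put $\mathcal E_j:=\tilde g_j-\tilde B_j+y_{2j}$. Let $\Gamma$ be the resulting output.

For $y\ge0$ we have $\tilde g_j\le\min\{\tilde A_j,\tilde B_j\}+|\mathcal E_j|$. Since the coefficients of the circuit are nonnegative, (a) follows by induction on $j$. For (b), take $y_{2j-1}:=A_j-g_j$ and $y_{2j}:=B_j-g_j$. □

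***Proof of Theorem 3.4.*** By (10) and $a\ne b$, we have $b\ne0$. Up to a constant, the objective built in Step 1 has the form $\frac12\|K(u-a_\varepsilon)\|^2$. Multiplying $a_\varepsilon$ by a positive number multiplies $S$ and all iterates by that number. We may therefore assume that $\|b\|=2$.

Put $e:=b/2$ and $\Lambda:=2^{m/3}$. The inequality in (10) becomes $\langle a,e\rangle\ge1$. Take $\Phi,\phi$ from Lemma 3.6 and the associated $\Gamma,\mathcal E$ from Lemma 3.7.

In Steps 1–3, we use only the indices in $F:=\operatorname{supp}(a)\cup\operatorname{supp}(b)$ and $6m+5$ further indices, and we assume $\bar s\le1/\|K\|^2$. Step 4 restores the remaining indices and removes this assumption.

*Step 1: the problem.* For a small $\varepsilon>0$, write the unknown as

$$u=(x,\ p,\ \varepsilon t,\ \varepsilon y,\ \varepsilon w),\qquad x\in\mathbb R^F,\quad p,t,w\in\mathbb R,\quad y\in\mathbb R^{6m+2}.$$

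Vectors in $\mathbb R^F$ are identified with their extensions by zero. Define the affine function

$$\mathcal E_0(u):=1-\langle x,e\rangle+\Lambda p-2\Lambda\Gamma(p,t,y)+w.$$

For $x\in\mathbb R^F$, let $\hat x:=(x,0,0,0,\varepsilon(\langle x,e\rangle-1))$. The functions $t$, $\mathcal E$ and $\mathcal E_0$ vanish at $\hat x$. Let $\omega_*$ be the weight of the last coordinate, and set

$$a_\varepsilon:=\hat a,\qquad b_\varepsilon:=\widehat{\kappa b},\qquad\kappa:=\frac{\langle\omega,b\rangle+\varepsilon\omega_*\langle a,e\rangle}{\langle\omega,b\rangle+2\varepsilon\omega_*}.$$

Then $a_\varepsilon=a+O(\varepsilon)$, $b_\varepsilon=b+O(\varepsilon)$ and $\langle\omega,a_\varepsilon\rangle=\langle\omega,b_\varepsilon\rangle$. For small $\varepsilon$ these two points are nonnegative and distinct. Let $\mathcal A$ be the line through them, and define

$$f_\varepsilon(u):=\frac12t^2+\frac{\mathcal E_0(u)^2+\|\mathcal E(p,t,y)\|^2}{2\varepsilon^2}+\frac{\varepsilon^2}2\,\mathrm d_{\mathcal A}(u)^2.\tag{13}$$

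This is a nonnegative quadratic function whose zero set is $\mathcal A$. Hence $f_\varepsilon(u)=\frac12\|K(u-a_\varepsilon)\|^2$ for a symmetric matrix $K$ with $\ker K=\mathbb R(b_\varepsilon-a_\varepsilon)$.

As $\omega\perp\ker K$, there is $\zeta$ with $K\zeta=\omega$. With $h:=Ka_\varepsilon+\zeta$, the objective of (1) equals $f_\varepsilon$ plus a constant. Thus $S$ is the nonnegative part of $\mathcal A$. It is a segment containing $a_\varepsilon$ and $b_\varepsilon$, and $\mathrm d_S(a)=O(\varepsilon)$.

Under the additional assumptions of the theorem, $\langle a,e\rangle=1$ and $a_\varepsilon=a$. The last coordinate then vanishes at $a$ and is positive at $b_\varepsilon$, so $a$ is an endpoint of $S$. Moreover, $\langle a,b_\varepsilon-a\rangle=2-\|a\|^2+O(\varepsilon)>0$ for small $\varepsilon$. Hence $u^\dagger=a$.

Fix an integer $M\ge6\pi^2\Lambda^2$. The constants in $O(\varepsilon)$ below may depend on $a,b,\omega,M$ and the circuit, but not on the stepsizes or on $n$. By Lemma 2.1(b), $\|u^n\|\le2\|b_\varepsilon\|\le5$ for small $\varepsilon$. The second derivative of (13) in the last coordinate shows that $\|K\|^2\ge\varepsilon^{-4}$, while $f_\varepsilon(0)=O(\varepsilon^{-2})$. Lemma 2.2(b) therefore gives

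$$d_n=O(\varepsilon).\tag{14}$$

*Step 2: the sublevel sets.* Consider the semicircle from $0$ to $b$,

$$c(\theta):=\big((1-\cos\theta)e,\ \sin\theta,\ 0,0,0\big),\qquad0\le\theta\le\pi.$$

Let $\theta_0:=\arctan(1/\Lambda)$, and let $\theta_0<\theta_1<\dots<\theta_M=\pi-\theta_0$ be equally spaced. Since $\phi$ is continuous and nondecreasing, there exist $1\ge t_0>\dots>t_M\ge0$ with

$$\Lambda\big(2\phi(t_j)-1\big)=\cot\theta_j.$$

Define $z_j$ by $x=(1-\cos\theta_j)e$, $p=\sin\theta_j$ and $t=t_j$, with $y$ given by Lemma 3.7(b) and $w$ chosen so that $\mathcal E_0(z_j)=0$. By (11),

$$w=\Lambda\big(2\Phi(p,t_j)-p\big)-\cos\theta_j\ge p\cot\theta_j-\cos\theta_j=0.$$

Thus $z_j\ge0$ and $z_j=c(\theta_j)+O(\varepsilon)$. For a suitable constant $C_1>0$ and all $j$,

$$f_\varepsilon(z_j)\le\alpha_j:=\tfrac12t_j^2+C_1\varepsilon^2.$$

Conversely, let $u\ge0$ satisfy $f_\varepsilon(u)\le\alpha_j$. Then $t\le t_j+O(\varepsilon)$, and $\mathcal E_0$ and $\mathcal E$ are $O(\varepsilon)$. Since $w\ge0$, Lemma 3.7(a) gives

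$$1-\langle x,e\rangle\le\Lambda\big(2\Phi(p,t_j)-p\big)+O(\varepsilon).$$

By (11) and $2^{-m}=\Lambda^{-3}$, it follows that

$$1-\langle x,e\rangle-p\cot\theta_j\le2\Lambda^{-2}+O(\varepsilon).\tag{15}$$

*Step 3: the iterates.* Let $n_j$ be the least $n\ge0$ with $f_\varepsilon(u^{n+1})<\alpha_j$. It exists because $f_\varepsilon(u^n)\to0$. With $n_{-1}:=0$, the sequence $n_{-1},n_0,\dots,n_M$ is nondecreasing. For $n<n_j$ we have $f_\varepsilon(z_j)\le f_\varepsilon(u^{n+1})$, so Lemma 2.2(a) gives $\|u^{n+1}-z_j\|\le\|u^n-z_j\|$. Writing $V(u,\theta):=\|u-c(\theta)\|^2$, we obtain

$$V(u^{n_j},\theta_j)\le V(u^{n_{j-1}},\theta_j)+O(\varepsilon).\tag{16}$$

Direct differentiation gives

$$\partial_\theta V=2\sin\theta\,\big(1-\langle x,e\rangle-p\cot\theta\big),\qquad|\partial_\theta^2V|\le2\|u-e\|.$$

In particular, $|\partial_\theta^2V|\le12$ at the iterates. Inequality (15) holds at $u^{n_j+1}$, and hence also at $u^{n_j}$ by (14). Taylor's formula yields, for $j<M$,

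$$V(u^{n_j},\theta_{j+1})\le V(u^{n_j},\theta_j)+\frac{4\pi}{M\Lambda^2}+\frac{6\pi^2}{M^2}+O(\varepsilon).\tag{17}$$

Since $V(0,\theta_0)\le\theta_0^2\le\Lambda^{-2}$, summing (16) and (17) gives

$$V(u^{n_M},\theta_M)\le(2+4\pi)\Lambda^{-2}+O(\varepsilon)\le16\Lambda^{-2}$$

for small $\varepsilon$. Also $\|c(\theta_M)-b\|\le\theta_0\le\Lambda^{-1}$, so $\|u^{n_M}-b\|\le5\Lambda^{-1}$. Applying Lemma 2.1(b) with $b_\varepsilon\in S$, we conclude that

$$\|\bar u-b\|\le5\Lambda^{-1}+O(\varepsilon)\le6\Lambda^{-1}=3\cdot2^{-m/3}\|b\|$$

once $\varepsilon$ is small enough. The required smallness does not depend on the stepsizes.

*Step 4: the remaining indices.* At least one index is unused. Extend $K$ to $K':=K\oplus\sqrt2\,\|K\|I$, where the second block acts on the unused coordinates, and extend $h$ by zero. The new coordinates vanish at all solutions and all iterates. Stepsizes admissible for $K'$ satisfy $\bar s<2/\|K'\|^2=1/\|K\|^2$. Hence Steps 1–3 apply to every admissible run of the extended problem. □

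## 4. Worst-case ratios

We now combine the results of Section 3 to estimate the quantities in (5).

**Theorem 4.1.** *For arbitrary weights $\omega_k\ge\underline\omega>0$, the following assertions hold.*

(i) *If $2\le N<\infty$, then*

$$\frac1{3000N^22^N}\le1-\delta(\omega)\le11\cdot2^{-N/18}.$$

(ii) *If $m\ge0$ is an integer and $6m+9\le N<\infty$, then*

$$\max\Big\{q(\omega),\ \frac1{3000N^22^N}\Big\}\le2-\rho(\omega)\le\frac{N\,q(\omega)}{N-6m-7}+6\cdot2^{-m/3}.$$

(iii) *If $N=\infty$, then $\delta(\omega)=1$ and $\rho(\omega)=2$.*

***Proof.*** The left inequalities follow from Theorem 3.2 with $\gamma=1$ and $\nu\le2^N$, from $\rho\le1+\delta$, and from Proposition 3.1 together with $2\sqrt{1-q}\le2-q$.

For the right inequalities, let $T\subseteq\mathcal I_N\setminus\{1\}$ be finite, and put $\omega_T:=\sum_{k\in T}\omega_ke_k$, where $\{e_k\}$ is the standard basis. Suppose that $\chi:=\omega_1^2/\|\omega_T\|^2<1$ and that at least $6m+6$ indices lie outside $T\cup\{1\}$. Set

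$$a:=e_1+\frac{\omega_1}{\|\omega_T\|^2}\,\omega_T,\qquad b:=2e_1.$$

Then $\langle\omega,a\rangle=\langle\omega,b\rangle$ and $\|a\|^2=\|b-a\|^2=1+\chi<2$. Theorem 3.4 provides a problem with $u^\dagger=a$ and $\|\bar u-b\|\le6\cdot2^{-m/3}$. Since $\|a\|\ge1$ and $2/\sqrt{1+\chi}\ge2-\chi$, every admissible run from zero satisfies

$$\frac{\|\bar u-u^\dagger\|}{\|u^\dagger\|}\ge1-6\cdot2^{-m/3},\qquad\frac{\|\bar u\|}{\|u^\dagger\|}\ge2-\chi-6\cdot2^{-m/3}.\tag{18}$$

If $N<\infty$, order the weights increasingly and let $T$ consist of the last $N-6m-7\ge2$ indices. Then $\chi\le\frac12$ and $\|\omega_T\|^2\ge|T|\,\|\omega\|^2/N$, which proves (ii).

For (i) with $N\ge9$, take $m:=\lfloor(N-9)/6\rfloor\ge(N-14)/6$, so that $6\cdot2^{-m/3}\le11\cdot2^{-N/18}$. For $N<9$ the right inequality in (i) is trivial.

If $N=\infty$, the lower bound on the weights lets us take $\chi$ arbitrarily small, and $m$ is unrestricted. Then (18) and (4) give (iii). □

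**Corollary 4.2.** *Let $N\to\infty$, with weights satisfying $\log(1/q(\omega))=o(N)$. Then*

$$2-\rho(\omega)=q(\omega)\Big(1+O\Big(\frac{\log(1/q(\omega))}N\Big)\Big).$$

*In particular, equal weights give $\rho(\omega)=2-1/N+O(N^{-2}\log N)$. Both formulas remain true if the supremum defining $\rho$ is taken over all admissible stepsizes.*

***Proof.*** Apply Theorem 4.1(ii) with $m:=\lceil6\log_2(1/q(\omega))\rceil$, for which $2^{-m/3}\le q(\omega)^2\le q(\omega)/N$. The last assertion holds because Proposition 3.1 and (18) cover all admissible stepsizes. □

**Corollary 4.3.** *Let $9\le N<\infty$ and let the weights be given. There exist $K$ and $h$ such that, for $u^0=0$ and all admissible stepsizes, the iterates of the IPTA have at least $2^{N/18}/(33000N^2)$ distinct supports.*

***Proof.*** Take the problem used for Theorem 4.1(i). By Step 4 of the proof of Theorem 3.4, each admissible run is a run of a problem with fewer unknowns for which $\gamma=1$. Theorem 3.2 and (18) give $1/(3000N^2\nu)\le11\cdot2^{-N/18}$. □

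**Remark 1.** Corollary 4.2 also holds for the ISTA applied to the unconstrained problem with penalty $\sum_k\omega_k|u_k|$.

For the upper bound, the entrywise absolute values $|\bar u|$ and $|u^\dagger|$ satisfy (7), and this is all that the proof of Proposition 3.1 uses.

For the lower bound, replace $K,h$ in Step 1 by $\tau K$ and $\tau Ka_\varepsilon+\zeta/\tau$, where $\tau>0$ and $\tau^2\|K\|^2\|a_\varepsilon\|\le\underline\omega$. For the IPTA this only rescales the stepsizes. Along its iterates, the least squares gradient $\tau^2K^2(u^n-a_\varepsilon)-\omega$ is nonpositive, so soft and positive thresholding agree. The unconstrained objective equals $\tau^2f_\varepsilon(u)+\sum_k\omega_k(|u_k|-u_k)$ plus a constant, so its solution set is again $S$. Step 4 is unchanged.

**Remark 2.** Theorem 4.1(i) shows that $1-\delta(\omega)$ decays exponentially, but it does not identify the base, which lies between $2^{1/18}$ and $2$. The bound in Theorem 3.2 deteriorates as $\bar s\|K\|^2\to2$, and we do not know whether this is necessary. Finally, the matrices in Theorem 3.4 are extremely badly scaled. The results describe the worst case and make no claim about random sensing matrices such as those tested in [17].

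## References

[1] Attouch H, Bolte J, Svaiter BF. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. Math Program. 2013;137:91–129.

[2] Baillon JB. Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J Funct Anal. 1978;28:369–376.

[3] Bauschke HH, Borwein JM. On projection algorithms for solving convex feasibility problems. SIAM Rev. 1996;38:367–426.

[4] Bauschke HH, Tung TT. A family of alternating projection examples whose Cesàro means fail to converge strongly. arXiv:2611.14829.

[5] Ben-Tal A, Nemirovski A. On polyhedral approximations of the second-order cone. Math Oper Res. 2001;26:193–205.

[6] Bredies K, Lorenz DA. Linear convergence of iterative soft-thresholding. J Fourier Anal Appl. 2008;14:813–837.

[7] Chou HH, Maly J, Mayrink Verdun C, Freitas Paulo da Costa B, Mirandola H. Get rid of your constraints and reparametrize: A study in NNLS and implicit bias. arXiv:2207.08437.

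[8] Daubechies I, Defrise M, De Mol C. An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. Commun Pure Appl Math. 2004;57:1413–1457.

[9] Engl HW, Hanke M, Neubauer A. Regularization of Inverse Problems. Dordrecht: Kluwer; 1996.

[10] Garrigos G, Rosasco L, Villa S. Thresholding gradient methods in Hilbert spaces: support identification and linear convergence. arXiv:1712.00357.

[11] Gärtner B, Jaggi M, Maria C. An exponential lower bound on the complexity of regularization paths. arXiv:0903.4817.

[12] Hundal HS. An alternating projection that does not converge in norm. Nonlinear Anal. 2004;57:35–61.

[13] Kirchheim B, Kopecká E, Müller S. Do projections stay close together? J Math Anal Appl. 2009;350:859–871.

[14] Lemaire B. Which fixed point does the iteration method select? In: Recent Advances in Optimization. Berlin: Springer; 1997.

[15] Mairal J, Yu B. Complexity analysis of the Lasso regularization path. Proceedings of the 29th International Conference on Machine Learning; 2012.

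[16] Tibshirani RJ. The lasso problem and uniqueness. Electron J Stat. 2013;7:1456–1490.

[17] Zhang L, Hu Y, Yu CKW, Wang J. Iterative positive thresholding algorithm for nonnegative sparse optimization. Optimization. 2018;67:1345–1363.
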